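# Umbrella: Optimal Embedding-Space Evasion of Threshold-Graph Clique Detection in RAG Knowledge Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

CleanBase (Jin et al., 2026) protects retrieval-augmented generation (RAG) by linking nearest-neighbor documents whose cosine similarity exceeds a threshold $\tau$ and deleting every document that lies in a triangle. We ask how similar to a question $m$ malicious documents can all be while escaping this rule. We work in embedding space, with one normalized embedding for retrieval and detection and with $0\le\tau<1$. When the nearest-neighbor step discards no link above $\tau$, the optimum is exactly $\sqrt{\tau+(1-\tau)/\theta_m}$, where $\theta_m$ is the least Schrijver theta number of a triangle-free graph on $m$ vertices. Our attack, Umbrella, reaches this score for every neighborhood size, provided that the dimension is large enough and the existing documents are far enough from the question. For five documents, $\theta_5=\sqrt5$ and a regular pentagon is optimal. A cleaner that keeps unlinked documents can at best replace $\theta_m$ by $m$. We prove that $m\le\theta_m(3+\sqrt{\theta_m})/2$, with equality for $m=10$ and $m=56$, and we construct an infinite family with more than half as many documents as this inequality allows. To our knowledge, these two results also improve both leading constants in Lovász's problem on nearly orthogonal vectors.

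## 1 Introduction

A *retrieval-augmented generation (RAG)* system answers a question from the $N$ documents in its knowledge database that are most similar to that question. An attacker who can add documents can try to fill those $N$ positions with text that supports an answer of its choice (Zou et al., 2025). Documents aimed at one question tend to resemble each other, which gives a defender something to look for.

CleanBase (Jin et al., 2026) uses this signal. It builds a $k$-nearest-neighbor ($k$NN) graph, keeps the edges whose similarity exceeds $\tau$, and deletes the cliques with at least three nodes. Its authors find experimentally that attackers who spread their documents apart become harder to detect but less successful. They give no guarantee against adaptive attackers, and they propose stronger attacks and richer graph analysis as future work. This raises two questions. How much retrieval score must an optimal attacker give up? How much more could a better graph analysis take away?

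**Our work.** We answer both questions for an attacker who chooses unit embedding vectors, when retrieval and detection use the same embedding and $0\le\tau<1$. The *score* of a document is its cosine similarity to the question.

An evasive attacker may leave many pairs of documents above $\tau$, as long as those pairs form no triangle. We show that the best such arrangement is a rescaled *umbrella* in the sense of Lovász (1979). Its $m$ documents have score

$$\rho_m(\tau)=\sqrt{\tau+\frac{1-\tau}{\theta_m}},$$

where $\theta_m$ depends only on $m$. Under an explicit condition on the dimension and the existing documents, the attack takes the top $m$ positions and none of its documents is flagged. Conversely, no $m$ retained documents can all score higher, provided that each has at most $k$ neighbors above $\tau$. This converse needs no assumption on the distribution of similarities.

The remaining task is to find $\theta_m$. This is a one-sided version of a question of Lovász, for which the order of magnitude has been known since Alon (1994). We prove an inequality whose equality cases are strongly regular graphs. We then come within a factor of two of it, using double covers of Cayley graphs of $\mathrm{SL}_2(\mathbb F_p)$.

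In this model, our contributions are the following:

- We determine the optimal score of $m$ documents whose threshold graph is triangle-free, and give an attack that attains it. For the five-document budget used to evaluate CleanBase, the attack is a regular pentagon.
- We show that no cleaner that keeps unlinked documents can guarantee a bound below $\sqrt{\tau+(1-\tau)/m}$, and that one such cleaner attains it.
- We prove $m\le\theta_m(3+\sqrt{\theta_m})/2$ and characterize equality. Together with our construction, this gives $(1-o(1))(2m)^{2/3}\le\theta_m\le(1+o(1))(4m)^{2/3}$.

## 2 Related Work

### 2.1 Attacks on Similarity-Based Defenses

**Dispersing malicious documents.** Jin et al. (2026) test an adaptive attack that penalizes similarity between malicious documents. CamoDocs (Jung et al., 2026) and DiPoison (Park et al., 2026) also disperse their documents and evade clustering defenses in experiments. Park et al. observe that two documents of score $\rho$ can have similarity as low as $2\rho^2-1$. This is the two-point case of the classical simplex bound, which applies when *every* pair must be dissimilar. The triangle rule allows higher scores than that bound suggests.

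**Limits of defenses.** Pathak and Sharma (2026) study randomly perturbed documents around a question. They bound the advantage of an admission-time detector by a total variation distance, which they assess empirically. Ben-Tov et al. (2027) relate poisoning to intrinsic dimension, using attackers who insert embedding vectors directly. We adopt that attacker model and solve the extremal problem posed by clique detection.

### 2.2 Nearly Orthogonal Vectors

**Upper bounds.** Unit vectors are *nearly orthogonal* if every three of them contain an orthogonal pair. Lovász asked for the largest length $\Delta_m$ of a sum of $m$ such vectors. A closely related quantity is $\Lambda_m$, the largest Lovász theta number of an $m$-vertex graph with no independent triple. Konyagin (1981) proved $\Delta_m\le\frac32m^{2/3}$. Kashin and Konyagin (1981) proved $\Lambda_m=O(m^{1/3})$, and Alon and Kahale (1998) proved $\Lambda_m\le1+(m-1)^{1/3}$. Balla et al. (2020) survey and extend these results.

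Applying Bessel's inequality to the neighborhood of a vertex is a standard step in this literature. We apply it to the sum of the vertex's vector and the umbrella's handle. This lowers the leading constant for $\Lambda_m$ from $1$ to $4^{-1/3}\approx0.630$.

**Constructions.** Alon (1994) showed that the exponents above are correct. Kopparty (2011) and Conlon (2017) gave other dense triangle-free pseudorandom graphs, and Han et al. (2026) recently settled the exponent for $K_4$-free graphs. The best earlier constant for $\Lambda_m$ that we know is $1/3$. It comes from the eigenvalues of Kopparty's graphs when $m$ is a power of $8$. We obtain $16^{-1/3}\approx0.397$, asymptotically over all $m$.

Like Conlon, we start from a graph whose triangles are confined to known cliques and then destroy those triangles. We do so with the 2-lifts of Bilu and Linial (2006) and the signing theorem of Marcus et al. (2015). The trace computation that confines the triangles is a special case of the analysis of Macbeath (1969).

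## 3 Problem Formulation

Documents and questions are unit vectors in $\mathbb R^h$, and similarity is the inner product. Fix $0\le\tau<1$. The *threshold graph* of a database joins two documents when their similarity exceeds $\tau$. A document is *unsaturated* if it has at most $k$ neighbors in this graph.

### 3.1 Threat Model

**Attacker's goal.** Given a target question $q$, the attacker inserts $m$ documents. It wants all of them to be retained and their smallest score to be as large as possible. When $m=N$, outscoring the existing documents gives it the whole retrieved context.

**Attacker's background knowledge.** The attacker knows $q$, a lower bound on the threshold that will be used, the number $n\ge1$ of existing documents, and an upper bound $\beta\ge0$ on their scores. It need not know those documents or $k$.

**Attacker's capability.** The attacker can insert arbitrary unit vectors. Our upper bounds therefore also cover attackers who must produce text.

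**Defender's capability.** We consider the following cleaners.

- *CleanBase* keeps an edge of the threshold graph if one endpoint lists the other among its $k$ nearest neighbors. Its mutual version requires both endpoints to do so. It then deletes every node in a triangle, which is the same as deleting all cliques with at least three nodes.
- The *triangle rule* deletes every node in a triangle of the threshold graph. Jin et al. call this variant CleanBase-w/o-Step-I.
- The *edge rule* deletes every non-isolated node of the threshold graph.

A cleaner is *conservative* if it keeps every isolated node of the threshold graph. All three cleaners are conservative. So is any replacement for CleanBase's clique search that never flags an isolated node.

## 4 Our Umbrella

### 4.1 Motivation

Place five documents at the corners of a regular pentagon centered on $q$, each with score $\rho$. Two non-consecutive documents have similarity $\rho^2-(1-\rho^2)\cos(\pi/5)$. This is at most $\tau$ exactly when $\rho^2\le\tau+(1-\tau)/\sqrt5$. Only consecutive documents can then be linked, and a 5-cycle has no triangle. Umbrella extends this example in three steps.

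### 4.2 Step I: Choosing a Graph

The attacker chooses a graph $G$ on $\{1,\dots,m\}$ whose edges are the pairs allowed to exceed $\tau$. Against CleanBase, $G$ is triangle-free. Against an arbitrary conservative cleaner, $G$ has no edges.

### 4.3 Step II: Spreading the Non-Adjacent Pairs

The attacker finds unit vectors $\omega_1,\dots,\omega_m$ and a number $\theta>1$, as small as possible, with

$$\langle\omega_i,\omega_j\rangle\le-\frac1{\theta-1}\qquad\text{for all distinct non-adjacent }i,j.\tag{1}$$

For a given $G$ this is a semidefinite program. For the edgeless graph, a regular simplex gives $\theta=m$.

### 4.4 Step III: Placing the Documents

The attacker places the $\omega_i$ in $q^\perp$, draws a uniformly random orthogonal transformation $U$ of $q^\perp$, and inserts

$$x_i=\rho\,q+\sqrt{1-\rho^2}\;U\omega_i,\qquad i=1,\dots,m.\tag{2}$$

The random transformation keeps the new documents from aligning with existing ones that the attacker cannot see.

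## 5 Theoretical Analysis

We first define the quantity that controls the score. We then give matching bounds on the score, followed by bounds on the number of documents.

### 5.1 Definitions

**Definition 1 (*Umbrella*).** Let $G$ be a graph on $\{1,\dots,m\}$ and let $\theta\ge1$. A *$\theta$-umbrella* for $G$ consists of a unit *handle* $c$ and unit *ribs* $y_1,\dots,y_m$ in a Euclidean space, such that

$$\langle y_i,c\rangle=\theta^{-1/2}\ \text{ for all }i,\qquad\langle y_i,y_j\rangle\le0\ \text{ for all distinct non-adjacent }i,j.$$

For $\theta>1$, the substitution $y_i=\theta^{-1/2}c+\sqrt{1-1/\theta}\,\omega_i$ with $\omega_i\perp c$ turns these conditions into (1). The least feasible $\theta$ is Schrijver's (1979) variant of the theta number of $G$.

**Definition 2 (*Optimal Score*).** Let $\theta_m$ be the least $\theta$ for which some triangle-free graph on $m$ vertices has a $\theta$-umbrella. Put $\rho_m(\tau)=\sqrt{\tau+(1-\tau)/\theta_m}$.

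The minimum exists by compactness, since we may work in $\mathbb R^{m+1}$ and orthonormal ribs give $\theta=m$. Deleting a rib shows that $\theta_m$ is nondecreasing in $m$.

### 5.2 Upper and Lower Bounds of the Score

**Theorem 1 (*Upper Bound of the Score*).** Take any database, and let $\tau\in[0,1)$ be the threshold actually used. Let $x_1,\dots,x_m$ be documents retained by the triangle rule, or unsaturated documents retained by either version of CleanBase. Then every question $q$ satisfies

$$\min_i\langle x_i,q\rangle\le\rho_m(\tau).$$

For documents retained by the edge rule, the bound is $\sqrt{\tau+(1-\tau)/m}$.

*Proof.* See Appendix B. ∎

**Theorem 2 (*Lower Bound of the Score*).** Let $G$ be an $m$-vertex graph with a $\theta$-umbrella, where $\theta>1$. Let $h\ge m+1$, $\tau\in[0,1)$ and $\delta\in(0,1)$, and assume that

$$\eta:=\sqrt{\frac{2\ln(mn/\delta)}{h-1}}\le1.$$

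Suppose that the $n$ existing documents have scores at most $\beta\ge0$, and choose $\rho$ with

$$\beta<\rho\le\sqrt{\tau+\frac{1-\tau}{\theta}},\qquad\rho\beta+\eta\sqrt{(1-\rho^2)(1-\beta^2)}\le\tau.\tag{3}$$

The documents (2) have score $\rho$. With probability at least $1-\delta$, the following hold for every threshold that is at least $\tau$.

1. If $G$ is triangle-free, all $m$ documents are retained by the triangle rule and by both versions of CleanBase, for every $k$.
2. If $G$ has no edges, all $m$ documents are retained by every conservative cleaner.

In both cases they are the top $m$ documents for $q$.

*Proof.* See Appendix C. ∎

**Remarks.** With $\theta=\theta_m$ and $m\ge3$, Theorem 2 matches Theorem 1 whenever its hypotheses hold at $\rho=\rho_m(\tau)$. The inserted documents are unsaturated if $k$ is at least the maximum degree of $G$. With the edgeless graph and $\theta=m$, the same theorem shows that the edge rule is optimal among conservative cleaners.

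### 5.3 Upper and Lower Bounds of the Number of Documents

A graph is *strongly regular* with parameters $(m,d,a,b)$ if it is $d$-regular on $m$ vertices, adjacent vertices have $a$ common neighbors, and distinct non-adjacent vertices have $b$.

**Theorem 3 (*Upper Bound of the Number of Documents*).** If a triangle-free graph $G$ on $m\ge3$ vertices has a $\theta$-umbrella, then

$$m\le\frac{\theta\,(3+\sqrt\theta)}{2}.$$

Equality forces $\theta=4u^2$ for a positive integer $u$, and forces $G$ to be strongly regular with parameters $(4u^3+6u^2,\ 2u^2+u,\ 0,\ u)$. Conversely, every such graph has an umbrella that attains equality.

*Proof.* See Appendix D. ∎

The cases $u=1$ and $u=2$ are realized by the Petersen graph and the Gewirtz graph (see Brouwer and Van Maldeghem, 2022).

**Theorem 4 (*Lower Bound of the Number of Documents*).** Let $p\ge5$ be a prime with $p\equiv2\pmod3$. There is a triangle-free $p(p-1)$-regular graph on $m=2p(p^2-1)$ vertices whose eigenvalues are all at least $-2p$. It has a $\theta$-umbrella with $\theta=4p(p-1)$, and

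$$m>\frac{\theta\,(3+\sqrt\theta)}{4}.$$

*Proof.* See Appendix E. ∎

**Corollary 1 (*Values of $\theta_m$*).** We have

$$\theta_3=\theta_4=2,\qquad\theta_5=\sqrt5,\qquad\theta_6=3,\qquad\theta_9=\theta_{10}=4,\qquad\theta_{56}=16.$$

As $m\to\infty$,

$$(1-o(1))(2m)^{2/3}\le\theta_m\le(1+o(1))(4m)^{2/3}.$$

**Corollary 2 (*Lovász's Problem*).** As $m\to\infty$,

$$(1-o(1))\Big(\frac m{16}\Big)^{1/3}\le\Lambda_m\le\Big(\frac m4\Big)^{1/3}+\frac32,$$

$$(1-o(1))\Big(\frac{m^2}4\Big)^{1/3}\le\Delta_m\le(1+o(1))\Big(\frac{m^2}2\Big)^{1/3}.$$

*Proof of both corollaries.* See Appendix F. ∎

**Remarks.** Fix the score $\sqrt{\tau+(1-\tau)/\theta}$ and allow sufficiently many dimensions. The largest number of documents with this score that can pass the edge rule is $\lfloor\theta\rfloor$. For the triangle rule it lies between $(\frac14-o(1))\theta^{3/2}$ and $(\frac12+o(1))\theta^{3/2}$ as $\theta\to\infty$.

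## 6 Numerical Results

The numbers in this section are evaluations of our formulas. We take $h=768$ and $n=2{,}681{,}468$, as in the NQ setting of Jin et al. We use $\delta=0.01$ and the illustrative threshold $\tau=0.85$.

**Table 1.** Optimal score of $m$ retained documents at $\tau=0.85$.

| $m$ | Optimal graph | $\theta_m$ | Triangle rule | Edge rule |
|---|---|---|---|---|
| 4 | Perfect matching | 2 | 0.962 | 0.942 |
| 5 | Pentagon | $\sqrt5$ | 0.958 | 0.938 |
| 6 | Perfect matching | 3 | 0.949 | 0.935 |
| 10 | Petersen | 4 | 0.942 | 0.930 |
| 56 | Gewirtz | 16 | 0.927 | 0.923 |

Every graph in Table 1 has degree at most $10$. These attacks are therefore unsaturated at CleanBase's default $k=10$.

**Evasion costs little score.** For $m=5$ we have $\eta<0.235$, and (3) holds at the optimal score for every $\beta\le0.84$. The pentagon then takes all five positions undetected with probability at least $0.99$.

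**Better graph analysis gains little.** Moving to the best conservative cleaner lowers the optimal five-document score only from $0.958$ to $0.938$. Moreover, (3) holds with $\theta=5$, $\rho=0.90$ and $\beta=0.89$. So every conservative cleaner can be evaded even when the best benign score is somewhat above $\tau$.

## 7 Discussion and Limitations

**Embeddings and text.** We do not show that the vectors (2) can be realized by text that carries a given payload, and we report no experiments with language models. Our results concern retrieval with one normalized embedding. Jin et al. retrieve by dot product, where unequal norms also affect the ranking.

**Saturated documents.** For CleanBase itself, Theorem 1 says nothing about documents with more than $k$ neighbors above $\tau$. A defender can remove this restriction by also deleting those documents, which requires computing one more nearest neighbor per document. We have not measured the false positives that this would add.

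**The factor of two.** We do not determine the leading constant of $\theta_m$. Lowering the asymptotic constant $\frac12$ in Theorem 3 would rule out the strongly regular graphs named there for all large $u$. We know of no such graph with $u\ge3$.

## 8 Conclusion and Future Work

In embedding space, the trade-off between retrieval score and evasion of the triangle rule is governed exactly by the theta numbers of triangle-free graphs. We found its value for several budgets, including five and ten documents, and determined the number of documents at a given score asymptotically within a factor of two. Two problems remain: closing that factor, and finding how closely text can approach the optimal configurations.

## References

- N. Alon (1994). Explicit Ramsey graphs and orthonormal labelings. *Electron. J. Combin.* 1, R12.
- N. Alon and N. Kahale (1998). Approximating the independence number via the $\vartheta$-function. *Math. Programming* 80.
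- K. Ball (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*.
- I. Balla, S. Letzter and B. Sudakov (2020). Orthonormal representations of $H$-free graphs. *Discrete Comput. Geom.* 64. arXiv:1905.01539.
- M. Ben-Tov, Y. Herzberg and M. Sharif (2027). The shape of robustness: Understanding and mitigating corpus poisoning through embedding geometry. arXiv:2612.42831.
- Y. Bilu and N. Linial (2006). Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica* 26.
- A. E. Brouwer and H. Van Maldeghem (2022). *Strongly Regular Graphs*. Cambridge University Press.
- D. Conlon (2017). A sequence of triangle-free pseudorandom graphs. *Combin. Probab. Comput.* 26.
- W. Fulton and J. Harris (1991). *Representation Theory: A First Course*. Springer.
- R. E. Greenwood and A. M. Gleason (1955). Combinatorial relations and chromatic graphs. *Canad. J. Math.* 7.
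- J. Han, F. Ihringer and H. Van Maldeghem (2026). Optimally pseudorandom $K_4$-free graphs. arXiv:2609.32461.
- W. Jin, X. Wang, W. Zou, J. Jia and N. Gong (2026). CleanBase: Detecting malicious documents in RAG knowledge databases. arXiv:2605.00460.
- J. Jung, H. Zheng, H. Jang, J. Song, B. Chen and J. Lee (2026). CamoDocs: A poisoning attack against retrieval-augmented language models using camouflaged documents. arXiv:2608.28389.
- B. S. Kashin and S. V. Konyagin (1981). On systems of vectors in a Hilbert space. *Trudy Mat. Inst. Steklov.* 157.
- S. V. Konyagin (1981). Systems of vectors in Euclidean space and an extremal problem for polynomials. *Mat. Zametki* 29.
- S. Kopparty (2011). Cayley graphs. Lecture notes, Rutgers University.
- L. Lovász (1979). On the Shannon capacity of a graph. *IEEE Trans. Inform. Theory* 25.
- A. M. Macbeath (1969). Generators of the linear fractional groups. *Proc. Sympos. Pure Math.* 12.
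- A. W. Marcus, D. A. Spielman and N. Srivastava (2015). Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Ann. of Math.* 182.
- J. Park, Y. Cho, B. Choi and H. Kim (2026). Divide and poison: Dispersed RAG poisoning evades similarity-based defenses. arXiv:2612.19745.
- P. K. Pathak and T. K. Sharma (2026). Coverage is not containment: A fundamental limit of admission-time defenses against coordinated poisoning of vector retrieval. arXiv:2608.16044.
- A. Schrijver (1979). A comparison of the Delsarte and Lovász bounds. *IEEE Trans. Inform. Theory* 25.
- W. Zou, R. Geng, B. Wang and J. Jia (2025). PoisonedRAG: Knowledge corruption attacks to retrieval-augmented generation of large language models. *USENIX Security*.

## A Two Lemmas

The first lemma is a one-sided form of Bessel's inequality. The second is the standard eigenvalue construction of Lovász (1979).

**Lemma 1.** Let $z_1,\dots,z_r$ be unit vectors with pairwise nonpositive inner products. Let $w$ be a vector with $a_j:=\langle z_j,w\rangle\ge0$ for all $j$. Then $\sum_ja_j^2\le\|w\|^2$, and equality implies $w=\sum_ja_jz_j$.

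*Proof.* We have

$$0\le\Big\|w-\sum_ja_jz_j\Big\|^2=\|w\|^2-\sum_ja_j^2+\sum_{i\ne j}a_ia_j\langle z_i,z_j\rangle\le\|w\|^2-\sum_ja_j^2.\qquad∎$$

Taking $w$ to be the handle shows that, if $G$ has a $\theta$-umbrella, then

$$|I|\le\theta\quad\text{for every independent set }I\text{ of }G.\tag{4}$$

**Lemma 2.** Let $G$ be $d$-regular on $m$ vertices, with all eigenvalues at least $-\lambda$, where $\lambda>0$. Then $G$ has a $\theta$-umbrella with $\theta=m/(1+d/\lambda)$, in which non-adjacent ribs are orthogonal.

*Proof.* Let $A$ be the adjacency matrix. The matrix $I+A/\lambda$ is positive semidefinite with unit diagonal, so it is the Gram matrix of unit vectors $y_i$. Put $v=\sum_iy_i$. Then $\langle y_i,v\rangle=1+d/\lambda$ and $\|v\|^2=m(1+d/\lambda)$. Take $c=v/\|v\|$. ∎

## B Proof of Theorem 1

Let $G$ be the threshold graph restricted to $x_1,\dots,x_m$. Under the edge rule it has no edges, and under the triangle rule it is triangle-free.

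It is also triangle-free under CleanBase. An unsaturated document has at most $k$ neighbors above $\tau$, so all of them are among its $k$ nearest neighbors. Hence both versions of CleanBase keep every edge of $G$, and a triangle in $G$ would have been deleted.

Put $s_i=\langle x_i,q\rangle$ and $\rho=\min_is_i$. If $\rho\le\sqrt\tau$ there is nothing to prove, so assume that $\rho>\sqrt\tau$. We first make the scores equal. Adjoin orthonormal vectors $e_1,\dots,e_m$ orthogonal to $\mathbb R^h$, and set

$$x_i'=\frac{\rho}{s_i}\,x_i+\sqrt{1-\frac{\rho^2}{s_i^2}}\;e_i.$$

Each $x_i'$ is a unit vector of score $\rho$. For distinct non-adjacent $i,j$, we have

$$\langle x_i',x_j'\rangle=\frac{\rho^2}{s_is_j}\langle x_i,x_j\rangle\le\tau,$$

because the factor lies in $(0,1]$ and $\tau\ge0$. Now define

$$y_i=\frac{\sqrt{\rho^2-\tau}\;q+(x_i'-\rho q)}{\sqrt{1-\tau}}.$$

Since $x_i'-\rho q\perp q$, for all $i,j$ we get

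$$\langle y_i,y_j\rangle=\frac{\langle x_i',x_j'\rangle-\tau}{1-\tau},\qquad\langle y_i,q\rangle=\sqrt{\frac{\rho^2-\tau}{1-\tau}}.$$

Thus the $y_i$ form a $\theta$-umbrella for $G$ with handle $q$ and $\theta=(1-\tau)/(\rho^2-\tau)$. Equivalently, $\rho^2=\tau+(1-\tau)/\theta$.

If $G$ is triangle-free, then $\theta\ge\theta_m$. If $G$ has no edges, then $\theta\ge m$ by (4). These give the two bounds. ∎

## C Proof of Theorem 2

The umbrella supplies vectors $\omega_i$ satisfying (1). They span at most $m\le h-1$ dimensions, so they fit in $q^\perp$. Each document (2) is then a unit vector of score $\rho$.

**Pairs of inserted documents.** For distinct non-adjacent $i,j$, conditions (1) and (3) give

$$\langle x_i,x_j\rangle\le\rho^2-\frac{1-\rho^2}{\theta-1}=\frac{\theta\rho^2-1}{\theta-1}\le\tau.$$

**Inserted and existing documents.** Write an existing document as $b=sq+\sqrt{1-s^2}\,b'$, where $s\le\beta$ and $b'$ is a unit vector in $q^\perp$. The vector $U\omega_i$ is uniform on the unit sphere of $q^\perp$. The standard bound for spherical caps (Ball, 1997, Lemma 2.2) gives

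$$\Pr\big(\langle U\omega_i,b'\rangle>\eta\big)\le e^{-(h-1)\eta^2/2}=\frac{\delta}{mn}.$$

So, with probability at least $1-\delta$, all $mn$ pairs satisfy

$$\langle x_i,b\rangle\le g(s):=\rho s+\eta\sqrt{(1-\rho^2)(1-s^2)}.$$

The derivative of $g$ is $\rho-\eta s\sqrt{1-\rho^2}/\sqrt{1-s^2}$. It is nonnegative on $(-1,\rho]$ because $\eta\le1$. Hence $g(s)\le g(\beta)\le\tau$ by (3).

**Conclusion.** On this event, at any threshold that is at least $\tau$, the inserted documents have no edges to existing documents. They also induce a subgraph of $G$. If $G$ is triangle-free, they lie in no triangle of the threshold graph or of any subgraph of it. If $G$ has no edges, they are isolated. This proves both retention claims. Since $\rho>\beta$, they outrank all existing documents. ∎

## D Proof of Theorem 3

We prove a more general inequality, which Corollary 2 also uses.

**Lemma 3.** Let $c,y_1,\dots,y_m$ be unit vectors with $r_i:=\langle y_i,c\rangle\ge0$. Suppose that no three of the $y_i$ have pairwise positive inner products. Put $S=\sum_ir_i^2$ and $T=\sum_ir_i$. Then

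$$2S^2\le3S+T.$$

*Proof.* Write $g_{ij}=\langle y_i,y_j\rangle$ and $\Gamma(i)=\{j\ne i:g_{ij}>0\}$. By hypothesis, the vectors indexed by $\Gamma(i)$ have pairwise nonpositive inner products. Each has positive inner product $g_{ij}+r_j$ with $y_i+c$. The inequality $4ab\le(a+b)^2$ and Lemma 1 give

$$4\sum_{j\in\Gamma(i)}g_{ij}r_j\le\sum_{j\in\Gamma(i)}(g_{ij}+r_j)^2\le\|y_i+c\|^2=2+2r_i.\tag{5}$$

Next, $S=\langle\sum_ir_iy_i,c\rangle$. Apply Cauchy–Schwarz, drop the terms with $g_{ij}\le0$, and use (5):

$$S^2\le\Big\|\sum_ir_iy_i\Big\|^2\le S+\sum_ir_i\sum_{j\in\Gamma(i)}g_{ij}r_j\le S+\sum_i\frac{r_i(1+r_i)}2=\frac{3S+T}2.\tag{6}$$

This proves the lemma. ∎

**The bound.** In an umbrella for $G$, let $H$ be the graph of pairs with $g_{ij}>0$. It is a subgraph of $G$, so it is triangle-free and Lemma 3 applies. Every $r_i$ equals $r=\theta^{-1/2}$. Therefore $2m^2r^4\le3mr^2+mr$, that is,

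$$m\le\frac{3r+1}{2r^3}=\frac{\theta(3+\sqrt\theta)}2.$$

**Equality forces strong regularity.** Equality in (6) has two consequences. First, $g_{ij}=0$ for all distinct $i,j$ that are non-adjacent in $H$. Second, both inequalities in (5) are equalities for every $i$.

The first equality in (5) gives $g_{ij}=r$ for $j\in\Gamma(i)$. The second, together with the equality case of Lemma 1, gives

$$4r^2|\Gamma(i)|=2+2r,\qquad y_i+c=2r\sum_{j\in\Gamma(i)}y_j.$$

Put $u=1/(2r)$, so that $\theta=4u^2$ and $m=4u^3+6u^2$. The first identity says that $|\Gamma(i)|=2u^2+u$.

Now let $l\ne i$ be a non-neighbor of $i$ in $H$, and take the inner product of the second identity with $y_l$. This gives $r=2r^2|\Gamma(i)\cap\Gamma(l)|$, so $i$ and $l$ have exactly $u$ common neighbors. Some non-adjacent pair exists because $m\ge3$, so $u$ is a positive integer.

Hence $H$ is strongly regular with the stated parameters. Adding any edge to $H$ would create a triangle, so $G=H$.

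**The converse.** The adjacency matrix of such a graph satisfies $A^2=2u^2I-uA+uJ$, where $J$ is the all-ones matrix. On the orthogonal complement of the all-ones vector, its eigenvalues are therefore roots of $t^2+ut-2u^2=(t-u)(t+2u)$. Lemma 2 with $\lambda=2u$ gives

$$\theta=\frac{4u^3+6u^2}{u+3/2}=4u^2,$$

which attains equality. ∎

## E Proof of Theorem 4

We first build a graph in which every edge lies in exactly one triangle. We then pass to a double cover that turns each triangle into a hexagon and keeps the eigenvalue bound.

We use three published facts.

- **Characters** (Fulton and Harris, 1991, §5.2). Let $p$ be an odd prime, and let $g\in\mathrm{SL}_2(\mathbb F_p)$ have no eigenvalue in $\mathbb F_p$. At $g$, the trivial character equals $1$ and the Steinberg character, of degree $p$, equals $-1$. The principal-series characters, of degree $p+1$ or $(p+1)/2$, vanish. The discrete-series characters of degree $p-1$ have absolute value at most $2$, and those of degree $(p-1)/2$ have absolute value $1$. Hence every nontrivial irreducible character satisfies $|\chi(g)|/\chi(1)\le2/(p-1)$.
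- **Signings** (Marcus et al., 2015, §5). Consider a bipartite graph with degree $a\ge3$ on one side and degree $b\ge3$ on the other. Its edges can be signed so that all eigenvalues of the signed adjacency matrix are at most $\sqrt{a-1}+\sqrt{b-1}$.
- **Lifts** (Bilu and Linial, 2006). Given edge signs $\sigma$ on a graph, the 2-lift has vertices $(x,\pm1)$ and joins $(x,\varepsilon)$ to $(y,\varepsilon\sigma_{xy})$ for each edge $xy$. Its spectrum is the union of the spectra of the unsigned and signed adjacency matrices.

**The base graph.** Since $p\equiv2\pmod3$, the polynomial $t^2+t+1$ has no root in $\mathbb F_p$. Let

$$C=\{a\in\mathrm{SL}_2(\mathbb F_p):\operatorname{tr}a=-1\}.$$

Every $a\in C$ satisfies $a^2+a+I=0$. It therefore has no eigenvalue in $\mathbb F_p$, and $a^{-1}=a^2=-I-a\in C$.

A matrix with diagonal entries $t$ and $-1-t$ belongs to $C$ exactly when its off-diagonal entries have product $-(t^2+t+1)$, which is nonzero. Hence $d:=|C|=p(p-1)$.

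Let $G_0$ be the graph on $\mathrm{SL}_2(\mathbb F_p)$ that joins $x$ to $xa$ for each $a\in C$. It is $d$-regular and has $p(p^2-1)$ vertices. The set $C$ is closed under conjugation, so by Schur's lemma the eigenvalues of $G_0$ are the numbers $\sum_{a\in C}\chi(a)/\chi(1)$, for irreducible $\chi$. The trivial character gives $d$. Every other character gives an eigenvalue of absolute value at most $2d/(p-1)=2p$.

**Its triangles.** We claim that $a,b,ab\in C$ implies $b=a$. Since $b^{-1}=-I-b$,

$$\operatorname{tr}(b^{-1}a)=-\operatorname{tr}a-\operatorname{tr}(ab)=2.$$

Put $e=b-a$. Then

$$\det e=\det(I-b^{-1}a)=1-2+1=0,\qquad\operatorname{tr}e=0,\qquad\operatorname{tr}(ae)=\operatorname{tr}(ab)-\operatorname{tr}(a^2)=0.$$

If $e\ne0$, then $e=vw^{\mathsf T}$ for nonzero $v,w\in\mathbb F_p^2$. The two trace identities say that $w^{\mathsf T}v=w^{\mathsf T}av=0$. So $av$ is a multiple of $v$, which is impossible because $a$ has no eigenvalue in $\mathbb F_p$. This proves the claim.

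A common neighbor of $x$ and $xa$ has the form $xab$ with $b,ab\in C$. Hence the edge $\{x,xa\}$ lies in exactly one triangle, namely $\{x,xa,xa^2\}$. Each vertex therefore lies in $d/2$ triangles.

**Signing the edges.** The incidence graph between the vertices and the triangles of $G_0$ is bipartite, with degrees $d/2$ and $3$. Apply the signing theorem to it, and let $B$ be the resulting signed vertex–triangle incidence matrix. The largest eigenvalue of the signed bipartite graph is $\|B\|$. Thus

$$\|B\|^2\le\big(\sqrt{d/2-1}+\sqrt2\big)^2=\frac d2+1+2\sqrt{d-2}<\frac d2+2p,$$

where the last step uses $4(d-2)<(2p-1)^2$.

For an edge $xy$ of $G_0$ in the triangle $K$, define $\sigma_{xy}=-B_{xK}B_{yK}$. Since each edge lies in exactly one triangle, the signed adjacency matrix is

$$A_\sigma=\frac d2I-BB^{\mathsf T}.$$

All its eigenvalues exceed $-2p$. Moreover, every triangle $K=\{x,y,z\}$ satisfies

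$$\sigma_{xy}\sigma_{yz}\sigma_{zx}=-(B_{xK}B_{yK}B_{zK})^2=-1.$$

**The lift.** Let $G$ be the 2-lift of $G_0$ defined by $\sigma$. It is $d$-regular, has $m=2p(p^2-1)$ vertices, and has all eigenvalues at least $-2p$. A triangle in $G$ would project to a triangle of $G_0$ with sign product $+1$. Hence $G$ is triangle-free.

Lemma 2 gives an umbrella with

$$\theta=\frac{m}{1+(p-1)/2}=4p(p-1).$$

Finally, $\sqrt\theta<2p-1$, so $m/\theta=(p+1)/2>(3+\sqrt\theta)/4$. ∎

## F Proofs of Corollaries 1 and 2

**Exact values other than $\theta_5$.** The function $\theta(3+\sqrt\theta)/2$ is increasing. Theorem 3 and the Petersen and Gewirtz graphs therefore give $\theta_{10}=4$ and $\theta_{56}=16$.

Triangle-free graphs on $3$, $6$ and $9$ vertices have independent sets of sizes $2$, $3$ and $4$, respectively. The last two statements follow from $R(3,3)=6$ and $R(3,4)=9$ (Greenwood and Gleason, 1955). By (4), $\theta_3\ge2$, $\theta_6\ge3$ and $\theta_9\ge4$. Lemma 2 for a perfect matching gives $\theta_4\le2$ and $\theta_6\le3$. Monotonicity gives the stated values.

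**The value of $\theta_5$.** The 5-cycle has least eigenvalue $-\varphi$, where $\varphi=(1+\sqrt5)/2$. Lemma 2 gives $\theta_5\le5/(1+2/\varphi)=\sqrt5$.

Conversely, let $G$ be a triangle-free graph on five vertices with a $\theta$-umbrella. By (4), $\theta\ge2$, and $\theta\ge3$ if $G$ has an independent triple. Otherwise each vertex has at most two neighbors and at most two non-neighbors, so $G$ and its complement are 5-cycles.

In that case, let $\bar A$ be the adjacency matrix of the complement. The vectors in (1) satisfy

$$-5\varphi\le\sum_{i,j}\bar A_{ij}\langle\omega_i,\omega_j\rangle\le-\frac{10}{\theta-1},$$

where the first inequality holds because $\bar A+\varphi I$ is positive semidefinite. Hence $\theta\ge1+2/\varphi=\sqrt5$.

**Asymptotics of $\theta_m$.** Theorem 3 gives $\theta_m^{3/2}\ge(2-o(1))m$.

For the other direction, take the least prime $p\ge5$ with $p\equiv2\pmod3$ and $2p(p^2-1)\ge m$. By the prime number theorem for arithmetic progressions, $p=(1+o(1))(m/2)^{1/3}$. Keep any $m$ ribs of the umbrella in Theorem 4. They form an umbrella with

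$$\theta=4p(p-1)=(1+o(1))(4m)^{2/3}.\tag{7}$$

This completes the proof of Corollary 1.

**Lower bounds in Corollary 2.** By Lovász (1979, Theorem 5), $\Lambda_m$ is the maximum of $\sum_i\langle y_i,c\rangle^2$ over unit vectors $c$ and nearly orthogonal unit vectors $y_1,\dots,y_m$. The ribs used for (7) come from Lemma 2, so they are nearly orthogonal. They give $\Lambda_m\ge m/\theta$ and $\Delta_m\ge m/\sqrt\theta$. Substituting (7) gives both lower bounds.

**Upper bounds in Corollary 2.** Take nearly orthogonal unit vectors $y_i$ and a unit vector $c$. Change signs so that every $\langle y_i,c\rangle\ge0$. This preserves both near orthogonality and $S=\sum_i\langle y_i,c\rangle^2$.

Lemma 3 and the bound $T\le\sqrt{mS}$ give $S(2S-3)\le\sqrt{mS}$. If $S>3/2$, it follows that

$$4\,(S-3/2)^3\le S(2S-3)^2\le m.$$

Therefore $\Lambda_m\le(m/4)^{1/3}+3/2$.

Finally, choose $c$ in the direction of $\sum_iy_i$. Cauchy–Schwarz gives $\|\sum_iy_i\|^2\le m\Lambda_m$, and so $\Delta_m\le(1+o(1))(m^2/2)^{1/3}$. ∎
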